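\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,times}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage[capitalize,noabbrev]{cleveref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vect}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\perm}{perm}

\title{On the Statistical Query Learnability of Arbitrary Semiautomata: a Synchronization Approach}
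\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Giapitzakis, Fountoulakis, Nichani and Lee exhibited a family of semiautomata that statistical queries cannot learn from uniform words and initial states labeled by the final state. We determine which transition structures cause such hardness on long words. We give one Statistical Query algorithm, polynomial in the number of states $N$, the alphabet size and the word length $T$, that on \emph{every} semiautomaton predicts nearly as well as any function of the initial state and the first and last $T/(4N)$ letters. It needs no randomness, mixing or conditioning assumption. In particular, every synchronizing semiautomaton is learnable in polynomial time once the word length exceeds its random synchronization time by a logarithmic factor. We also prove a matching lower bound for each transition monoid. For a transitive monoid, the best accuracy efficiently attainable by statistical queries on long words is exactly $1/r$, where $r$ is the smallest size of the image of the state set under a word. The analysis rests on a volume argument showing that any finite Markov chain can be run backward stably for a short time.
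\end{abstract}

\section{Introduction}

We ask which semiautomata can be learned efficiently in the Statistical Query (SQ) model. An example consists of a uniformly random initial state, a uniformly random word of length $T$, and the state reached at the end. The intermediate states are hidden. This is the basic form of learning to track a state from end-to-end supervision, and the SQ model of \citet{kearns} is the usual way to measure its difficulty for noise-tolerant algorithms.

\textbf{Motivation: which structures are hard?}
\citet{gfnl} proved that this problem is SQ-hard. They emphasized that the hardness is structural: there is no accepting set in which to hide a hard language, so it must come from the transitions. Their proof concerns one family, in which each letter is a transposition or the identity. It does not say which property of the transitions is responsible, or whether any broad class is easy. For deterministic finite automata (DFAs), even very forgetful machines are hard (\Cref{rem:dfa}). We show that semiautomata behave differently, and that a classical invariant decides the question.

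\textbf{Contributions.}
Let $N$ be the number of states and $k$ the alphabet size. The \emph{rank} of a semiautomaton is the smallest size of the image of its state set under a word. Rank one means that it is \emph{synchronizing}. Let $t_\A$ be the length at which a random word attains the rank with probability at least $1/2$. All our algorithms run in time polynomial in $N$, $k$, $T$ and $1/\eps$, with absolute exponents.
\begin{enumerate}
\item \emph{A learner for every semiautomaton} (\Cref{thm:main}). For every $T$ and every target, deterministic or probabilistic, we learn the conditional law of the final state given the initial state and the first and last $\lfloor T/(4N)\rfloor$ letters. A table of this law would have exponential size. The factor $N$ cannot be replaced by $o(N)$.
\item \emph{All synchronizing semiautomata are learnable} (\Cref{thm:sync}). If $T\ge c\,t_\A\ln(kNT/\eps)$, we output an $N$-state semiautomaton with error at most $\eps$. The initial state may be arbitrary and hidden. At $T=t_\A-1$ the problem can be exponentially hard.
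\item \emph{The optimal accuracy is one over the rank} (\Cref{thm:class}). Fix any transitive transition monoid, of rank $r$. For $T$ at least of order $Nt_\A\ln(1/\eps)$ we attain accuracy $1/r-\eps$. Accuracy $1/r+\eps$ has SQ complexity exponential in $\min\{k,T\}$. A general monoid is learnable to arbitrarily small error exactly when each of its terminal components is synchronizing.
\end{enumerate}
The family of \citet{gfnl} lies at the extreme $r=N$. In general, a long word confines the final state to a set of $r$ candidates, on which a group acts. Statistical queries can always find this set. In the worst case over the semiautomata with a given monoid, they cannot tell its elements apart.

\textbf{Organization.}
\Cref{sec:related} discusses earlier work and \Cref{sec:prelim} fixes notation. \Cref{sec:walk} relates the learning problem to running a Markov chain backward. \Cref{sec:learner} constructs the learner, and \Cref{sec:hard} gives the lower bounds and the classification. Results that are only outlined in the text are proved in full in the appendices.

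\section{Related work}\label{sec:related}

\subsection{Hardness in the Statistical Query model}
The basic SQ lower bound is for parities \citep{kearns,blum}. \citet{aekr} embedded parities in random DFAs under adversarial input distributions, and \citet{wang} proved hardness for compositions of hidden permutations. \citet{gfnl} treated semiautomata under the uniform distribution, with an alphabet of size $\Omega(N^3\ln N)$ and words of length $\Omega(N^2\ln N)$. They expressed the correlation of two semiautomata through a coupled walk in a tensor product representation. Our lower bound applies their idea to a group found inside an arbitrary transition monoid, followed by the standard second moment argument.

\subsection{Related learning algorithms}
The closest positive results concern \emph{random} transition tables. \citet{ac} observe the final state, as we do. Their guarantee assumes that a matrix of observed statistics has full rank, and it depends on the pseudoinverse of that matrix. \citet{cheng} learns random binary DFAs in polynomial time from one label per word, proving the required singular value bounds from the randomness of the table. That result uses less informative labels than ours, but applies only to typical tables. Both works use the stationarity of long runs to compare statistics at shifted positions, and we use this idea too. We know of no earlier polynomial-time learner for worst-case synchronizing semiautomata from final states alone.

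Spectral learning of hidden Markov models likewise requires singular value bounds \citep{hkz}. Other approaches give the learner more information, such as easier instances \citep{wang} or interactive feedback \citep{raj}. Our learner sees passive examples of one length.

The nested subspaces in our algorithm come from the tensor-train decomposition \citep{oseledets} and from sequential tomography of matrix product states \citep{cramer}. Learning a filter by one regression per time step appears in \citet{lsz}. What we add is a proof that such a construction can be driven by examples of a single length, for every target. The key inequality, \Cref{lem:back}, plays the role that logarithmic convexity plays for the backward heat equation, but it needs no symmetry.

For synchronizing automata see the survey of \citet{volkov}. Almost all automata are synchronizing \citep{berlinkov}. Synchronization by random words takes polynomial time for the \v{C}ern\'y automata and exponential time for some others \citep{gusev}.

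\section{Notation and preliminaries}\label{sec:prelim}

We write $\|\cdot\|_F$ for the Frobenius norm and $\vect e_p$ for a standard basis vector. For an alphabet $\Sigma$ of size $k$, let $\HH_\ell$ be the space of real functions on $\Sigma^\ell$, with inner product $\langle\phi,\psi\rangle=\E[\phi\psi]$ under the uniform distribution. Concatenation of words identifies $\HH_{\ell+\ell'}$ with $\HH_\ell\otimes\HH_{\ell'}$. Throughout, $0<\eps<1$.

\subsection{Semiautomata}
A semiautomaton $\A$ has a set $\Q$ of $N\ge2$ states and a map $p\mapsto pa$ of $\Q$ for each $a\in\Sigma$. Words act from left to right. The maps induced by all words form the \emph{transition monoid}. It is \emph{transitive} if every state can reach every other.

Let $A_a$ be the matrix with entries $A_a(p,p')=\one[pa=p']$, and put
\[
A_{a_1\cdots a_\ell}=A_{a_1}\cdots A_{a_\ell},\qquad P=\frac1k\sum_{a\in\Sigma}A_a .
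\]
In a \emph{probabilistic} semiautomaton, the $A_a$ are arbitrary row-stochastic matrices. Semiautomata are deterministic unless stated otherwise.

\subsection{Rank and synchronization}
A word $u$ is \emph{minimal} if $|\Q u|$ is as small as possible. It is a \emph{reset word} if $|\Q u|=1$. A \emph{terminal component} is a strongly connected set of states that no letter leaves.

\begin{definition}[Local rank and collapse time]
The rank of a terminal component $C$ is $r_C=\min_w|Cw|$. The \emph{local rank} of $\A$ is $r=\max_C r_C$. The \emph{collapse time} $t_\A$ is the least $t\ge1$ such that a uniform word of length $t$ is minimal with probability at least $1/2$.
\end{definition}

The local rank depends only on the transition monoid. It equals the rank when the monoid is transitive. The following facts are standard.

\begin{lemma}\label{lem:min}
Let $u$ be minimal. Every word acts injectively on $\Q u$, the set $\Q u$ lies in the union of the terminal components, and $|Cu|=r_C$ for each terminal component $C$. A uniform word of length $L$ fails to be minimal with probability at most $2^{-\lfloor L/t_\A\rfloor}$.
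\end{lemma}
\begin{proof}
Injectivity follows from minimality. By treating one state at a time, we find a word $x$ that maps $\Q$ into the terminal components. Then $\Q xu\subseteq\Q u$, and minimality forces equality. This gives the second claim. If $|Cx'|=r_C$, then $|Cu|=|Cux'|\le r_C$. Finally, a word with a minimal factor is minimal, and a uniform word of length $L$ contains $\lfloor L/t_\A\rfloor$ independent factors of length $t_\A$.
\end{proof}

\subsection{The Statistical Query model}
An example is a triple $(z,w,y)$. Here $z\in\Q$ and $w\in\Sigma^T$ are independent and uniform, and $y$ has law $A_w(z,\cdot)$. In the deterministic case, $y=zw$. A query is a function $h(z,w,y)\in[-1,1]$, and the oracle returns any number within the tolerance $\tau$ of $\E h$.

A learner is \emph{efficient} if its running time, the time to evaluate its queries and its output, and $1/\tau$ are polynomial in $N,k,T,1/\eps$. Empirical averages turn such a learner into a polynomial-time algorithm that uses random examples. The \emph{accuracy} of a predictor is the probability that it outputs $y$ on input $(z,w)$.

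\section{The learning problem and backward stability}\label{sec:walk}

\subsection{Conditioning on the ends of the word}
Averaging $A_w$ over all letters outside a prefix $u$, a suffix $v$, or both, gives
\begin{align*}
R_\ell(u)&=A_uP^{T-\ell}, &S_\ell(v)&=P^{T-\ell}A_v &&(u,v\in\Sigma^\ell),\\
F_L(u,v)&=A_uP^{T-2L}A_v && &&(u,v\in\Sigma^L).
\end{align*}
Row $z$ of $F_L(u,v)$ is the law of $y$ given $z$ and the two ends of $w$. Our goal is to learn $F_L$. One query measures the inner product of an entry of any of these functions with a given unit vector.

\begin{lemma}\label{lem:query}
Let $\phi\in\HH_T$ have norm at most $1$, let $p,p'\in\Q$, and let $0<\gamma<1$. One query of tolerance $\gamma^2/(4N)$ determines $\E_w[\phi(w)A_w(p,p')]$ to within $\gamma$.
\end{lemma}
\begin{proof}
Let $\bar\phi$ be $\phi$ clipped to $[-2/\gamma,2/\gamma]$. Then $\E|\phi-\bar\phi|\le(\gamma/2)\E\phi^2\le\gamma/2$. Query $(\gamma/2)\bar\phi(w)\one[z=p,\,y=p']$ and multiply the answer by $2N/\gamma$.
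\end{proof}

The difficulty is to choose polynomially many test functions in a space of exponential dimension. If we could observe $v\mapsto P^{T-2L}A_v$ for each length $|v|\le L$, we could proceed one letter at a time, because $A_{va}=A_vA_a$. We observe $P^{T-\ell}A_v$ instead. It has been smoothed by up to $2L$ additional steps of the random walk $P$, and these steps might erase information that we need later.

\subsection{Running the walk backward}
The matrix $P$ may be singular, periodic or very slowly mixing. Nevertheless, it cannot erase information abruptly at a late time.

\begin{lemma}[Backward stability]\label{lem:back}
Let $P$ be a linear map of norm at most $1$ on a real normed space of dimension $N\ge2$. If $s\ge0$ and $T\ge2Ns$ are integers, then every $\vect g$ with $\|\vect g\|\le1$ satisfies
\[
\|P^{T-s}\vect g\|\le4N\sqrt{\|P^T\vect g\|}.
\]
\end{lemma}
\begin{proof}[Proof outline]
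Consider the vectors in the unit ball that have norm at most $\eta$ after $js$ steps. They form a convex body that grows with $j$, and its volume can grow by a factor of at most $\eta^{-N}$ in total. In one of the first $2N$ rounds it therefore grows by at most $\eta^{-1/2}$. Convexity then bounds its growth in every direction. Time homogeneity moves this round to the end of the walk. See \Cref{app:back}.
\end{proof}

\section{Construction of the learner}\label{sec:learner}

To \emph{fit} $R_\ell$, $S_\ell$ or $F_L$ in a subspace, we estimate the inner product of each entry with each vector of an orthonormal basis, to within $\gamma$, using \Cref{lem:query}. In a subspace of dimension $d$, this gives the orthogonal projection of each entry with error at most $\gamma\sqrt d$.

\begin{definition}[The sliding window learner]\label{def:alg}
Given $L$ and $\gamma$, set $\UU_0=\VV_0=\HH_0=\RR$.
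\begin{enumerate}
\item For $\ell=1,\dots,L$, fit $S_\ell$ in $\VV_{\ell-1}\otimes\HH_1$. Let $\VV_\ell$ be the span of the $N^2$ entries of the result $\hat S_\ell$.
\item For $\ell=1,\dots,L$, fit $R_\ell$ in $\HH_1\otimes\UU_{\ell-1}$. Let $\UU_\ell$ be the span of the $N^2$ entries of the result $\hat R_\ell$.
\item Fit $F_L$ in $\UU_L\otimes\VV_L$ and output the result $\hat F$.
\end{enumerate}
\end{definition}

Features learned at an end of the word are thus reused one position further inside at the next stage. A basis of $\VV_\ell$ is stored by its coordinates in $\VV_{\ell-1}\otimes\HH_1$. Evaluating it on a word takes $\ell$ products with matrices of size at most $N^2\times N^2$, and the same holds for $\UU_\ell$.\footnote{We count arithmetic operations, including square roots. Polynomial bit precision suffices. Up to constants, the analysis needs only that the fitted entries lie within $\gamma$ of the new subspace. Householder reflections with rounded vectors produce such a subspace with exactly orthonormal rational coordinates.}

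\begin{theorem}[Learning an arbitrary semiautomaton]\label{thm:main}
Let $L=\lfloor T/(4N)\rfloor$ and $\gamma=\eps^2/(9T^2N^6\sqrt k)$. The sliding window learner is efficient. It makes at most $kTN^3+N^6$ queries, of tolerance $\eps^4/(324\,kT^4N^{13})$. For every probabilistic semiautomaton, its output satisfies
\[
\E_{u,v}\|\hat F(u,v)-F_L(u,v)\|_F^2\le\eps^2 .
\]
Consequently, predicting by a largest entry in row $z$ of $\hat F(u,v)$ has accuracy within $2\eps$ of the best function of $z$ and the first and last $L$ letters.
\end{theorem}
\begin{proof}[Proof outline]
Stage $\ell$ discards the orthogonal complement of $\VV_\ell$ in $\VV_{\ell-1}\otimes\HH_1$. The discarded directions are nearly orthogonal to the entries of $P^{T-\ell}A_v$. By \Cref{lem:back}, they are also nearly orthogonal to the entries of $P^{T-2L}A_v$. The total loss is the sum of the losses at the separate stages, so errors add and are never compounded. Prefixes are treated in the same way. See \Cref{app:main}.
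\end{proof}

The theorem applies to every word length. We now specialize to words that are long relative to the collapse time:
\begin{equation}\label{eq:long}
T\ge4N\,t_\A\lceil\log_2(4/\eps)\rceil .
\end{equation}

\begin{corollary}\label{cor:rank}
One efficient learner has the following guarantee for every semiautomaton and every $T$ satisfying \eqref{eq:long}. Its hypothesis assigns to each $(z,w)$ an ordering of the states. If $r$ is the local rank, then for every $z$ and every $j\le r$, the state $zw$ is among the first $j$ with probability at least $j/r-\eps$ over $w$.
\end{corollary}
\begin{proof}
Apply \Cref{thm:main} with $\eps/(4N)$ in place of $\eps$, and sort the states by row $z$ of $\hat F(u,v)$. By \Cref{lem:min}, both $u$ and $v$ are minimal except with probability $\eps/2$. In that case $zu$ lies in a terminal component $C$, and row $z$ of $F_L(u,v)$ is supported on the set $Cv$ of size at most $r$. Its $j$ largest entries therefore sum to at least $j/r$. Sorting by $\hat F$ loses at most $2N\|\hat F-F_L\|_F$, which has mean at most $\eps/2$.
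\end{proof}

For synchronizing semiautomata we can remove the factor $N$ from \eqref{eq:long}, ignore the initial state, and return a transition table.

\begin{theorem}[Synchronizing semiautomata]\label{thm:sync}
There are an absolute constant $c$ and an efficient learner with the following property. Let $\A$ be synchronizing and let $T\ge c\,t_\A\ln(kNT/\eps)$. The initial state may have any law independent of the word, and the queries depend only on $(w,y)$. The learner outputs a semiautomaton on $\Q$ that, from every initial state, reaches the same final state as $\A$ on at least a $1-\eps$ fraction of the words of length $T$.
\end{theorem}
\begin{proof}[Proof outline]
The law of the state is almost stationary near the end of the word, and this replaces \Cref{lem:back}. Step 1 of \Cref{def:alg} then learns the state to which a long suffix resets. Shifting this predictor by one letter reveals the state at time $T-1$, and hence every frequently used transition. We send all other transitions to one frequently visited state. See \Cref{app:sync}.
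\end{proof}

\section{Statistical Query hardness}\label{sec:hard}

We first show that \Cref{cor:rank} is optimal for each transition monoid. We then examine the assumptions of the positive results.

\subsection{Arbitrary transition monoids}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $M$ be a monoid of maps of $\Q$ with $k_0\ge1$ generators, let $C$ be a terminal component, and let $k\ge2k_0$. There is a distribution over semiautomata with $k$ letters, transition monoid exactly $M$ and collapse time $1$, for which the following holds with a suitable oracle. Suppose a learner makes $q$ queries of tolerance $\tau$ and outputs a rule assigning a list of $j$ states to each $(z,w)$. Then, except with probability
\[
2N^2\left(\frac q{\tau^2}+\frac{N^2}{\eps^2}\right)e^{-\min\{k,T\}/40}
\]
over the target and the learner's coins,
\[
\Prob(zw\text{ is in the list}\mid z\in C)\le\frac j{r_C}+2^{-T}+\eps .
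\]
\end{theorem}
\begin{proof}[Proof outline]
If $e\in M$ is an idempotent with smallest image, then $eMe$ is a group acting transitively on the $r_C$ states of $Ce$. We keep the generators as public letters and assign random elements of this group to the other letters. The coupled walk of two independent assignments contracts at every secret letter. The labels are then indistinguishable from uniform choices among the candidate states. See \Cref{app:lower}.
\end{proof}

Call an accuracy $\alpha$ \emph{attainable for $M$} if an efficient learner, given $\eps$, reaches accuracy $\alpha-\eps$ with probability at least $2/3$ on every semiautomaton with transition monoid $M$ and every $T$ satisfying \eqref{eq:long}.

\begin{theorem}[Classification]\label{thm:class}
Let $M$ have local rank $r$. Accuracy $1$ is attainable for $M$ if and only if $r=1$. If $M$ is transitive, the largest attainable accuracy is exactly $1/r$.
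\end{theorem}
\begin{proof}
\Cref{cor:rank} with $j=1$ attains $1/r$. Conversely, take $C$ with $r_C=r$, fix $\eps$, and apply \Cref{thm:lower} with $j=1$ and $k=T\to\infty$. The collapse time is $1$, so \eqref{eq:long} eventually holds. With probability tending to one, an efficient learner has accuracy at most $1-\frac{|C|}N(1-\frac1r)+2^{-T}+\eps$. Since $\eps$ is arbitrary, no accuracy above $1-\frac{|C|}N(1-\frac1r)$ is attainable. This number is less than $1$ if $r>1$, and it equals $1/r$ if $C=\Q$.
\end{proof}

\begin{remark}
Neither direction treats $N$ as a constant. The learner and its polynomial bounds do not depend on $M$. For constant $\eps$, both bounds apply with $k=\max\{2k_0,N\}$ and $T=\Theta(N)$, and the lower bound is then $2^{\Omega(N)}$.
\end{remark}

\subsection{Necessity of the assumptions}
We use the following fact \citep{kearns,blum}. Learning an unknown parity on $d$ uniform bits to error $1/4$ requires $2^{\Omega(d)}$ queries or tolerance $2^{-\Omega(d)}$.

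Let $\Sigma=\FF_2^m$, so that $k=2^m$. For hidden vectors $\vect s_1,\dots,\vect s_n\in\FF_2^m$, define a semiautomaton on $(\{0,\dots,n\}\times\FF_2)\cup\{\bot\}$. The letter $a$ maps $(i-1,b)$ to $(i,b+\vect s_i\cdot a)$ for $1\le i\le n$, and maps all other states to $\bot$. Here $N=2n+3$.

\begin{remark}[Window and word length]
Take $T=n$, and let $\vect s_i=0$ for $i>L$, where $L\le n/2$. From the two initial states $(0,b)$, the label gives an unknown parity of the first $L$ letters. From every other state it is $\bot$. Each query can be simulated by a query about this parity, and error $1/(2N)$ gives error at most $1/4$ on the parity. The SQ complexity is therefore $k^{\Omega(L)}$, although $z$ and the first $L$ letters determine the label.

Taking $k=\Theta(N)$ and $L\to\infty$ shows that the factor $4N$ in \Cref{thm:main} cannot be replaced by any $o(N)$. These semiautomata are also synchronizing, with $t_\A=T+1$. Taking $L=\lfloor n/2\rfloor$ shows that the length in \Cref{thm:sync} is optimal up to the logarithmic factor.
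\end{remark}

\begin{remark}[Semiautomata versus DFAs]\label{rem:dfa}
Take $2^m=n$ and arbitrary $\vect s_i$. Add a letter $\#$ that resets every state to $(0,0)$. The collapse time is at most $n+1$, so \Cref{thm:sync} applies at length $O(n\ln(n/\eps))$.

Now suppose that the label reveals only whether the final state is $(n,1)$. For $T>n$, this happens exactly when the word ends in $\#$ followed by $n$ ordinary letters whose hidden parity is odd. A suffix of this shape has probability at least $1/(3(n+1))$. Hence error $1/(12(n+1))$ has SQ complexity $2^{\Omega(mn)}$. The same transition tables are easy as semiautomata and exponentially hard as DFAs.
\end{remark}

\section{Conclusion and future work}

We gave a polynomial-time SQ learner with a guarantee for every semiautomaton. On long words, it reduces the final state to as few candidates as the transition monoid allows. The hardness found by \citet{gfnl} is thus explained by a failure to synchronize, and in this regime there is no other structural obstruction. Three questions remain.
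\begin{enumerate}
\item \textbf{Individual semiautomata:} The lower bound is a worst case over the semiautomata with a given monoid. A particular one can be easier, for instance when its set of candidates reveals what each letter does. Is there a useful criterion that also accounts for the generators?
\item \textbf{Beyond statistical queries:} Gaussian elimination learns parities. For which groups $eMe$ can a polynomial-time algorithm with access to examples exceed accuracy $1/r$?
\item \textbf{Gradient-based training:} Our learner builds a linear recurrent model by successive regressions. Does gradient descent on a recurrent model with shared weights learn every semiautomaton that synchronizes quickly?
\end{enumerate}

\begin{thebibliography}{99}
\bibitem[Angluin and Chen(2015)]{ac} D.~Angluin and D.~Chen. Learning a random DFA from uniform strings and state information. \emph{ALT}, 2015.
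\bibitem[Angluin et al.(2010)]{aekr} D.~Angluin, D.~Eisenstat, L.~Kontorovich and L.~Reyzin. Lower bounds on learning random structures with statistical queries. \emph{ALT}, 2010.
\bibitem[Berlinkov(2016)]{berlinkov} M.~Berlinkov. On the probability of being synchronizable. \emph{CALDAM}, 2016.
\bibitem[Blum et al.(1994)]{blum} A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour and S.~Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. \emph{STOC}, 1994.
\bibitem[Cheng(2026)]{cheng} Y.~Cheng. Polynomial-time learning of random automata from one label per word. arXiv:2611.32959, 2026.
\bibitem[Cramer et al.(2010)]{cramer} M.~Cramer et al. Efficient quantum state tomography. \emph{Nature Communications}, 1:149, 2010.
\bibitem[Giapitzakis et al.(2025)]{gfnl} G.~Giapitzakis, K.~Fountoulakis, E.~Nichani and J.~D.~Lee. On the statistical query complexity of learning semiautomata: a random walk approach. arXiv preprint, October 2025.
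\bibitem[Gusev(2014)]{gusev} V.~Gusev. Synchronizing automata with random inputs. \emph{DLT}, 2014.
\bibitem[Hsu et al.(2009)]{hkz} D.~Hsu, S.~Kakade and T.~Zhang. A spectral algorithm for learning hidden Markov models. \emph{COLT}, 2009.
\bibitem[Kearns(1998)]{kearns} M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{Journal of the ACM}, 45(6), 1998.
\bibitem[Langford et al.(2009)]{lsz} J.~Langford, R.~Salakhutdinov and T.~Zhang. Learning nonlinear dynamic models. \emph{ICML}, 2009.
\bibitem[Oseledets(2011)]{oseledets} I.~Oseledets. Tensor-train decomposition. \emph{SIAM Journal on Scientific Computing}, 33(5), 2011.
\bibitem[Rajaraman et al.(2026)]{raj} N.~Rajaraman, A.~Huang, M.~Dud\'ik, R.~Schapire, D.~Foster and A.~Krishnamurthy. Learning to reason with curriculum II: compositional generalization. arXiv:2606.27721, 2026.
\bibitem[Tropp(2015)]{tropp} J.~Tropp. An introduction to matrix concentration inequalities. \emph{Foundations and Trends in Machine Learning}, 8(1--2), 2015.
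\bibitem[Volkov(2008)]{volkov} M.~Volkov. Synchronizing automata and the \v{C}ern\'y conjecture. \emph{LATA}, 2008.
\bibitem[Wang et al.(2025)]{wang} Z.~Wang, E.~Nichani, A.~Bietti, A.~Damian, D.~Hsu, J.~D.~Lee and D.~Wu. Learning compositional functions with transformers from easy-to-hard data. \emph{COLT}, 2025.
\end{thebibliography}

\appendix

\section{Proof of \Cref{lem:back}}\label{app:back}

Put $W=P^s$ and fix $\eta\in(0,1]$ with $\eta\ge\|P^T\vect g\|$. For $j\ge0$, define the norm
\[
\nu_j(\vect x)=\max\{\|W^j\vect x\|,\ \eta\|\vect x\|\},
\]
and let $B_j$ be its unit ball. Since $W$ is a contraction, $\nu_j\ge\nu_{j+1}\ge\eta\nu_0$. Thus
\[
B_0\subseteq B_1\subseteq\dots\subseteq B_{2N}\subseteq\eta^{-1}B_0 .
\]
The volume grows by a factor of at most $\eta^{-N}$ along this chain. So there is $0\le j<2N$ with
\begin{equation}\label{eq:vol}
\vol(B_{j+1})\le\eta^{-1/2}\vol(B_j).
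\end{equation}

We claim that $\nu_j\le4N\eta^{-1/2}\nu_{j+1}$. Take $\vect x$ with $\nu_{j+1}(\vect x)=1$ and let $\rho=\nu_j(\vect x)$. By convexity, $B_{j+1}$ contains the sets
\[
\left(1-\frac1N\right)B_j+\frac\theta N\vect x,\qquad-1\le\theta\le1 .
\]
We can choose at least $\rho/N$ values of $\theta$ spaced $2N/\rho$ apart. The corresponding sets are disjoint, because their centers are at $\nu_j$-distance at least $2$. Each has volume $(1-1/N)^N\vol(B_j)\ge\vol(B_j)/4$. Now \eqref{eq:vol} gives $\rho/(4N)\le\eta^{-1/2}$, which proves the claim.

Apply the claim to $\vect x=P^{T-(j+1)s}\vect g$. The exponent is nonnegative because $T\ge2Ns$. We have $\|\vect x\|\le1$ and $W^{j+1}\vect x=P^T\vect g$, so $\nu_{j+1}(\vect x)\le\eta$. Therefore
\[
\|P^{T-s}\vect g\|=\|W^j\vect x\|\le\nu_j(\vect x)\le4N\sqrt\eta .
\]
Taking the infimum over admissible $\eta$ completes the proof. \qed

\section{Proof of \Cref{thm:main}}\label{app:main}

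Every $\UU_\ell$ and $\VV_\ell$ has dimension at most $N^2$. Each of the first $2L$ fits therefore takes place in dimension at most $kN^2$ and uses at most $kN^4$ queries. The last fit uses at most $N^6$ queries. Together with \Cref{lem:query}, this gives the stated query count and tolerance. Put
\[
\delta=N\sqrt k\,\gamma,\qquad\omega=4N\sqrt{N\delta}=4N^2k^{1/4}\sqrt\gamma .
\]
Operators on $\HH_\ell$ are applied to matrix-valued functions entry by entry.

\textbf{The discarded directions.}
Let $\Pi_\ell$ be the orthogonal projection of $\HH_\ell$ onto $\VV_\ell$. Since $\VV_\ell\subseteq\VV_{\ell-1}\otimes\HH_1$, the operator
\[
\Delta_\ell=\Pi_{\ell-1}\otimes I-\Pi_\ell
\]
is an orthogonal projection. It annihilates $\hat S_\ell$, so
\[
\Delta_\ell S_\ell=\Delta_\ell\bigl((\Pi_{\ell-1}\otimes I)S_\ell-\hat S_\ell\bigr).
\]
Thus each entry of $\Delta_\ell S_\ell$ has norm at most $\delta$. This holds whatever errors were made at earlier stages.

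Let $\phi$ be a unit vector in the range of $\Delta_\ell$, fix $p'\in\Q$, and set
\begin{equation}\label{eq:g}
\vect g=\E_{v\in\Sigma^\ell}[\phi(v)A_v]\,\vect e_{p'} .
\end{equation}
Then $\|\vect g\|_\infty\le\E|\phi|\le1$. Coordinate $p$ of $P^t\vect g$ is the inner product of $\phi$ with the $(p,p')$ entry of $v\mapsto P^tA_v$. Since $P$ contracts the sup norm,
\[
\|P^T\vect g\|_\infty\le\|P^{T-\ell}\vect g\|_\infty\le\delta .
\]
As $T\ge4NL$, \Cref{lem:back} with $s=2L$ gives $\|P^{T-2L}\vect g\|_\infty\le\omega$. Taking the supremum over $\phi$, we conclude that
\begin{equation}\label{eq:disc}
\text{every entry of }\Delta_\ell\bigl[v\mapsto P^{T-2L}A_v\bigr]\text{ has norm at most }\omega .
\end{equation}

\textbf{Summing over the stages.}
Since $\Pi_0$ is the identity, on $\HH_L$ we have
\begin{equation}\label{eq:tele}
I-\Pi_L=\sum_{\ell=1}^L\Delta_\ell\otimes I_{\HH_{L-\ell}} .
\end{equation}
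Write $v=v'v''$ with $|v'|=\ell$, so that $F_L(u,v)=A_u\,(P^{T-2L}A_{v'})\,A_{v''}$. For fixed $u$ and $v''$, each entry of this matrix is a nonnegative combination of entries of the middle factor. The coefficients sum to at most $N$. By \eqref{eq:disc}, applying $\Delta_\ell$ in the variable $v'$ leaves a function of norm at most $N\omega$. By \eqref{eq:tele}, each entry of $F_L$ is within $LN\omega$ of $\HH_L\otimes\VV_L$.

\textbf{Prefixes.}
Let $\Pi'_\ell$ be the projection onto $\UU_\ell$, and let $\Delta'_\ell=I\otimes\Pi'_{\ell-1}-\Pi'_\ell$. As above, each entry of $\Delta'_\ell R_\ell$ has norm at most $\delta$. For a unit vector $\phi$ in the range of $\Delta'_\ell$ and a state $p$, the row vector $\vect\xi=\vect e_p^\top\E_u[\phi(u)A_u]$ satisfies
\[
\|\vect\xi\|_1\le1,\qquad\|\vect\xi P^T\|_1\le\|\vect\xi P^{T-\ell}\|_1\le N\delta .
\]
Right multiplication by $P$ contracts the $\ell_1$ norm, so \Cref{lem:back} gives $\|\vect\xi P^{T-2L}\|_1\le\omega$. Hence each entry of $\Delta'_\ell[u\mapsto A_uP^{T-2L}]$ has norm at most $\omega$.

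Now use $I-\Pi'_L=\sum_\ell I_{\HH_{L-\ell}}\otimes\Delta'_\ell$ and $F_L(u''u',v)=A_{u''}(A_{u'}P^{T-2L})A_v$ with $|u'|=\ell$. The preceding argument shows that each entry of $F_L$ is within $LN\omega$ of $\UU_L\otimes\HH_L$.

\textbf{The final fit.}
Each entry of $F_L$ is therefore within $2LN\omega$ of its projection onto $\UU_L\otimes\VV_L$. The last fit adds an error of at most $N^2\gamma$. Summing over the $N^2$ entries and using $L\le T/(4N)$, we get
\[
\bigl(\E\|\hat F-F_L\|_F^2\bigr)^{1/2}\le2LN^2\omega+N^3\gamma\le3TN^3k^{1/4}\sqrt\gamma=\eps .
\]
The best function of $(z,u,v)$ selects a largest entry in row $z$ of $F_L(u,v)$. Selecting by $\hat F$ loses at most $2\|\hat F-F_L\|_F$ in conditional accuracy, and the mean of this loss is at most $2\eps$. \qed

\section{Proof of \Cref{thm:sync}}\label{app:sync}

Put
\[
L=\lfloor T/3\rfloor,\qquad\zeta=\frac{\eps}{8kN^2T^2},\qquad\delta=\frac\zeta{32T^2N^3}.
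\]
If $c$ is large enough, \Cref{lem:min} shows that a uniform word of length $L$ is a reset word except with probability at most $\delta$. Let $\vect\pi_0$ be the initial law, as a row vector, and let $\vect\pi_i=\vect\pi_0P^i$. Coupling two runs so that their last $L$ letters agree gives
\begin{equation}\label{eq:mix}
\|\vect\pi_i-\vect\pi_{i'}\|_1\le2\delta\qquad(i,i'\ge L).
\end{equation}

\textbf{Predicting the state.}
Run Step 1 of \Cref{def:alg} with $\gamma=\delta/(N\sqrt k)$ on the row vectors $S_\ell(v)=\vect\pi_{T-\ell}A_v$. The queries are those of \Cref{lem:query} without the indicator of $z$, and their answers are multiplied by $2/\gamma$.

The vector $\vect g$ of \eqref{eq:g} now satisfies $|\vect\pi_{T-\ell}\,\vect g|\le\delta$. By \eqref{eq:mix}, $|\vect\pi_{T-L}\,\vect g|\le3\delta$. Summing over stages with \eqref{eq:tele} shows that each entry of $S_L$ is within $3LN\delta$ of $\VV_L$, and hence of the larger space $\VV_{L-1}\otimes\HH_1$. It is therefore within $3LN\delta+\delta\le2TN\delta$ of the corresponding entry of $\hat S_L$.

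Let $\hat p(v)$ index a largest entry of $\hat S_L(v)$. If $v$ resets to $p$, then $S_L(v)=\vect e_p^\top$, so $\hat p(v)\ne p$ forces an error of at least $1/2$ in some entry. By Markov's inequality,
\begin{equation}\label{eq:pred}
\Prob_v\bigl(\Q v\ne\{\hat p(v)\}\bigr)\le\delta+16T^2N^3\delta^2\le\zeta .
\end{equation}

\textbf{Finding the transitions.}
For each $(p,a,p')$, estimate to within $\zeta$ the probability
\[
\Prob\bigl(\hat p(w_{T-L}\cdots w_{T-1})=p,\ w_T=a,\ y=p'\bigr).
\]
By \eqref{eq:pred}, the estimate is within $2\zeta$ of $\vect\pi_{T-1}(p)\one[pa=p']/k$. Call the transition $(p,a)$ \emph{found} if the estimate exceeds $2\zeta$ for some $p'$. Such a $p'$ must equal $pa$.

Let $p^*$ be the first coordinate of a triple with the largest estimate. Then $\vect\pi_{T-1}(p^*)/k\ge1/(kN)-4\zeta$, so $\vect\pi_{T-1}(p^*)\ge1/(2N)$. The hypothesis keeps all found transitions and sends every other transition to $p^*$.

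\textbf{The error of the hypothesis.}
If $(p,a)$ is not found, then $\vect\pi_{T-1}(p)/k\le4\zeta$. By \eqref{eq:mix}, a step of $\A$ from the law $\vect\pi_i$, with $i\ge L$, uses such a transition with probability at most $4kN\zeta+2\delta\le5kN\zeta$. Moreover, $\vect e_{p^*}^\top P^i\le2N\vect\pi_{T-1+i}$ entrywise. So each step of a run of $\A$ from $p^*$ uses such a transition with probability at most $10kN^2\zeta$.

By a union bound, the following statements all hold except with probability $2\delta+10LkN\zeta+20L^2kN^2\zeta\le\eps$.
\begin{enumerate}
\item Both halves of the last $2L$ letters are reset words.
\item The true run uses only found transitions in its last $2L$ steps.
\item For every $T-2L<i\le T-L$, the run of $\A$ from $p^*$ on $w_{i+1}\cdots w_T$ uses only found transitions.
\end{enumerate}
Assume that they hold, and follow the hypothesis from any state at time $T-2L$. If it uses only found transitions up to time $T-L$, then it has merged with the true run by (1), and it stays with that run by (2). Otherwise it is at $p^*$ at some time $i$ as in (3). From then on it follows the transitions of $\A$, and the last $L$ letters reset it to the true final state. By (1), that state does not depend on the initial state of $\A$. \qed

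\section{Proof of \Cref{thm:lower}}\label{app:lower}

Matrix norms in this appendix are spectral norms. We use the following case of the matrix Bernstein inequality \citep[Theorem 6.1.1]{tropp}. If $X_1,\dots,X_m$ are independent real $d\times d$ matrices with mean zero and norm at most $1$, then
\begin{equation}\label{eq:bern}
\Prob\Bigl(\Bigl\|\sum_iX_i\Bigr\|\ge t\Bigr)\le2d\exp\left(\frac{-t^2/2}{m+t/3}\right).
\end{equation}

\textbf{The family.}
Some power $e\in M$ of the map induced by a minimal word is idempotent. Let $\Omega=\Q e$ and $G=eMe$. By \Cref{lem:min}, each element of $G$ permutes $\Omega$. It is also determined by this permutation, so $G$ is a group with identity $e$. The set $Ce$ is $G$-invariant and has $r_C$ elements. It is one orbit: for $p,p'\in Ce$ there is $x\in M$ with $px=p'$, and then $p(exe)=p'$.

Let $k_0$ \emph{public} letters act as the generators of $M$. Each of the other $k_1=k-k_0\ge k/2$ letters $b$ is \emph{secret}, and acts as an independent uniform element $s(b)\in G$. The transition monoid is $M$. Each secret letter is a minimal word, so the collapse time is $1$.

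\textbf{A reference distribution.}
Write $w=u_0b_1u_1\cdots b_nu_n$, with secret letters $b_i$ and public words $u_i$. If $n\ge1$, then
\[
zw=z'\,s(b_1)\,g_1\,s(b_2)\cdots g_{n-1}\,s(b_n)\,u_n,
\]
where $z'=zu_0e\in\Omega$ and $g_i=eu_ie\in G$. Define the \emph{reference label} by applying $u_n$ to a uniform element of the orbit $z'G$. If $n=0$, let it be $zw$. Its law does not depend on $s$.

Let $\vect d_s(z,w)\in\RR^\Q$ be the law of the true label minus the law of the reference label. It vanishes when $n=0$, and its Euclidean norm is always at most $1$. Define the correlation
\[
\chi(s,s')=\E_{z,w}\langle\vect d_s(z,w),\vect d_{s'}(z,w)\rangle .
\]

\textbf{Bounding the correlation.}
Let $\perm(g)$ be the permutation matrix of $g$ on $\Omega$, and let $J$ be its average over $G$. Then $J$ is the orthogonal projection that averages over orbits. The matrices $\sigma(g)=\perm(g)-J$ satisfy $\sigma(gg')=\sigma(g)\sigma(g')$, have norm at most $1$, and have mean zero.

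The word $u_n$ is injective on $\Omega$, so it induces an isometric embedding of $\RR^\Omega$ in $\RR^\Q$. For $n\ge1$, the vector $\vect d_s(z,w)$ is the image under this embedding of
\[
\vect x_s=\vect e_{z'}^\top\,\sigma(s(b_1))\,\sigma(g_1)\cdots\sigma(g_{n-1})\,\sigma(s(b_n)).
\]
Hence $\langle\vect d_s,\vect d_{s'}\rangle=(\vect x_s\otimes\vect x_{s'})\,\vect v$, where $\vect v=\sum_{p\in\Omega}\vect e_p\otimes\vect e_p$ has norm at most $\sqrt N$.

Condition on $z$, $n$ and $u_0,\dots,u_n$. The letters $b_i$ remain independent and uniform. Averaging over them replaces each of the $n$ secret factors in the tensor product by
\[
K=\frac1{k_1}\sum_{b\text{ secret}}\sigma(s(b))\otimes\sigma(s'(b)).
\]
All other factors have norm at most $1$. If $\|K\|\le1/2$, it follows that
\[
|\chi(s,s')|\le\sqrt N\,\E\,2^{-n}\le\sqrt N\,(3/4)^T .
\]
For independent $s$ and $s'$, inequality \eqref{eq:bern} gives $\Prob(\|K\|>1/2)\le2N^2\exp(-3k_1/28)\le2N^2\exp(-k/20)$. Since $|\chi|\le1$,
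\begin{equation}\label{eq:chi}
\E_{s,s'}\,\chi(s,s')^2\le N(3/4)^{2T}+2N^2\exp(-k/20)\le3N^2\exp(-\min\{k,T\}/20).
\end{equation}

\textbf{The oracle.}
Regard a query $h$ as the vector-valued function $\vect h(z,w)=(h(z,w,y))_{y\in\Q}$. From now on, inner products include the average over $(z,w)$. Then $\|\vect h\|^2\le N$, and the true and reference values of the query differ by $\langle\vect h,\vect d_s\rangle$. By Cauchy--Schwarz and \eqref{eq:chi},
\[
\E_s\langle\vect h,\vect d_s\rangle^2=\bigl\langle\vect h\otimes\vect h,\ \E_s[\vect d_s\otimes\vect d_s]\bigr\rangle\le N\sqrt{\E\chi^2}\le\beta,
\]
where $\beta=2N^2\exp(-\min\{k,T\}/40)$.

The oracle returns the reference value whenever it is within $\tau$ of the true value, and the true value otherwise. Fix the learner's coins and consider the run in which it receives only reference values. The queries and the output of this run do not depend on $s$. By Markov's inequality and a union bound, the actual run coincides with it except with probability $q\beta/\tau^2$.

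Finally, let $h$ be the indicator that $z\in C$ and that $y$ is in the list output by this run. If $z\in C$ and $n\ge1$, the reference label is uniform on $r_C$ states. Also $\Prob(n=0)\le2^{-T}$. So the reference value of $h$ is at most $\frac{|C|}N(j/r_C+2^{-T})$. The true value exceeds the reference value by more than $\eps/N$ with probability at most $\beta N^2/\eps^2$. Dividing by $\Prob(z\in C)=|C|/N$ and adding the two failure probabilities proves the theorem. \qed

\end{document}
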